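\documentclass{article}

\usepackage[OT1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Benign overfitting and the dimension of the\\ small-ball assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
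\maketitle

\begin{abstract}
We study the minimum $\ell_2$-norm interpolant of $N$ samples when the whitened input is only known to have bounded marginal densities up to dimension $m$. For fixed $m$, every signal, and every covariance whose effective rank reaches $4N$ after at most $N/2$ eigenvalues are removed, we find the worst-case bias and variance up to constants. The bias is determined in probability. The variance is determined in expectation, and also in probability when its rate is at least $1/N$. The lower bounds come from explicit gaussian mixtures. For bounded signals and benign covariances, the worst-case prediction error has order $N$ if $m=1$, has order one if $m=2$, and vanishes if $m\geqslant3$. The first two examples are sub-gaussian, while the last statement needs only second moments. No fixed $m$ preserves the gaussian rate: a gaussian variance $v$ can become $v^{1/3}$ for $m=3$ and $v^{m/(m+4)}$ for $m\geqslant4$, and these exponents are exact.
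\end{abstract}

\section{Introduction}

A predictor that fits noisy data exactly may still predict well. This was observed for neural networks in \cite{zhang}, and linear regression has become the main model in which to explain it. For inputs with independent sub-gaussian coordinates, \cite{bllt} showed that the cost of fitting the noise is governed by two effective ranks of the covariance. The bias was analysed in \cite{tb}, and \cite{ls} obtained matching gaussian bounds for every signal.

Much later work shows that these gaussian rates hold for other inputs. Heavy-tailed independent coordinates are treated in \cite{ls}. Dependent coordinates are allowed in \cite{tb} if the tail of the Gram matrix is well conditioned, and in \cite{bs24,gls} under moment or boundedness conditions and a control of the norms of all samples. The recent papers \cite{alss,bs26} cover other norms as well, assuming independent coordinates, convex concentration or log-concavity.

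Shang \cite{shang} proposed a different explanation: what absorbs the noise is the spread of the input, and concentration plays no part. Spread is expressed there by the small-ball assumption of Mendelson and Paouris \cite{mp}, which constrains the marginals of \emph{every} dimension $1,\dots,p-1$. The usual small-ball method constrains one-dimensional marginals only. How many dimensions does benign overfitting need? What is the error when only $m$ of them are available?

In this paper we answer both questions for the form of the assumption that holds at all radii, that is, for bounded marginal densities. Subsection \ref{sub_why} explains why a single radius is useless in fixed dimension. Under the effective rank condition (\ref{eq_standing}) below, we construct inputs that are worst possible up to a factor of order $m$, for each covariance and each signal. For bounded signals, unit noise and covariances that are benign in the sense of \cite{bllt}, the outcome is as follows. Here $v_G\to0$ is the gaussian variance, and the last row uses the terminology of \cite{taxonomy}.
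\begin{center}
\begin{tabular}{l|cccc}
 & $m=1$ & $m=2$ & $m=3$ & fixed $m\geqslant4$\\ \hline
largest variance & $N$ & $1$ & $v_G^{1/3}$ & $v_G^{m/(m+4)}$\\
worst-case overfitting & catastrophic & tempered & benign & benign
\end{tabular}
\end{center}
The first two entries are attained with constant probability by sub-gaussian inputs, for every such covariance. The last two are attained in expectation for suitable covariances. So the assumption can be cut from $p-1$ dimensions to three, and sub-gaussian tails do not allow it to be cut further.

The closest works to ours are \cite{shang}, which raises the question, and \cite{tb,ls,gls}. To our knowledge, the threshold at dimension three and the rates for finite $m$ are new. Our examples exploit the fact that the interpolant gives a large weight to a sample with a short tail part, which appears in \cite{shamir}. Heterogeneous gaussian designs have also been used to create additional peaks of the risk curve \cite{huang,md}. Our upper bounds borrow the negative moment comparison of \cite{mp} and the PAC-Bayesian argument of \cite{oliveira,mourtada}. Their main new ingredient is Lemma \ref{lem_schatten}, which extends the negative second moment identity of \cite{tv} to an inequality for higher moments. We use no statement of \cite{shang}; see the end of subsection \ref{sub_example}.

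\subsection{Background and notation}

We observe $Y_i=\langle X_i,\alpha^*\rangle+\xi_i$ for $i\leqslant N$. The $X_i=\Sigma^{1/2}Z_i$ are i.i.d.\ copies of $X=\Sigma^{1/2}Z\in\R^p$, where $Z$ is isotropic: $\E Z=0$ and $\E ZZ^T=I$. The $\xi_i$ are i.i.d., centered, of variance $\sigma^2$ and independent of the inputs. Our assumptions on $Z$ are rotation invariant, so we take $\Sigma=\diag(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\geqslant\dots\geqslant\lambda_p>0$.

Let $\X$ be the matrix with rows $X_i^T$, let $P$ be the orthogonal projection onto its kernel, and let $\hat\alpha=\X^\dagger\mathbf Y$. The prediction error, averaged over the noise, is
\[
\cR=\E_\xi\|\Sigma^{1/2}(\hat\alpha-\alpha^*)\|_2^2=\cB+\sigma^2\cV,\qquad
\cB=\|\Sigma^{1/2}P\alpha^*\|_2^2,\quad \cV=\|\Sigma^{1/2}\X^\dagger\|_{S_2}^2 .
\]
We call $\cB$ the bias and $\cV$ the variance. Here $\|\cdot\|_{S_r}$ is the Schatten norm, and $\|\cdot\|$ will be the operator norm.

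The effective ranks of \cite{bllt} are
\[
r_k(\Sigma)=\frac{\sum_{j>k}\lambda_j}{\lambda_{k+1}},\qquad
R_k(\Sigma)=\frac{(\sum_{j>k}\lambda_j)^2}{\sum_{j>k}\lambda_j^2}.
\]
Throughout the paper, $N_0\geqslant40$ is a large absolute constant and we assume
\begin{equation}\label{eq_standing}
k^*:=\min\{k\geqslant0: r_k(\Sigma)\geqslant4N\}\leqslant N/2,\qquad N\geqslant N_0,\qquad 1\leqslant m\leqslant N .
\end{equation}
In particular $p\geqslant k^*+4N$. Set
\[
\lambda_*=\frac1N\sum_{j>k^*}\lambda_j,\qquad
\mu_j=\frac{\lambda_j}{\lambda_j+\lambda_*},\qquad
\beta_j=\frac{\lambda_*\alpha_j^*}{\sqrt{\lambda_j+\lambda_*}},\qquad M=\diag(\mu_j).
\]
The definition of $k^*$ gives
\begin{equation}\label{eq_spectrum}
\lambda_j>\lambda_*/4\ \ (j\leqslant k^*),\qquad \lambda_j\leqslant\lambda_*/4\ \ (j>k^*),\qquad \tr M\leqslant2N .
\end{equation}
In this notation the gaussian rates of \cite{bllt,tb,ls} are
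\[
b_G=\sum_j\mu_j\beta_j^2,\qquad v_G=\frac1N\sum_j\mu_j^2\asymp\frac{k^*}{N}+\frac{N}{R_{k^*}(\Sigma)} .
\]
The letters $c,C,c_1,\dots$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants, unless a dependence is displayed. The standard basis is $(e_j)$, and $[p]=\{1,\dots,p\}$.

Replacing $(\Sigma,\alpha^*)$ by $(\Sigma/\lambda_*,\sqrt{\lambda_*}\alpha^*)$ changes none of $\cB,\cV,\mu_j,\beta_j$. \emph{In sections \ref{sec_prelim} and \ref{sec_estimation}--\ref{sec_lower} we therefore assume $\lambda_*=1$.}

\subsection{Structure of this paper}

Section \ref{sec_prelim} defines the class of inputs and collects two consequences of the small-ball assumption. Section \ref{sec_main} states the main result, Theorem \ref{thm_main}, with its consequences and an example. Section \ref{sec_estimation} controls the small singular values of $\X$. The upper bounds are proved in section \ref{sec_upper}, and the worst inputs are constructed in section \ref{sec_lower}. Section \ref{sec_discussion} discusses the threshold and the role of the untruncated effective rank.

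\section{Preliminaries}\label{sec_prelim}

\subsection{Small Ball Method}

\begin{definition}[Small-ball assumption up to dimension $m$]
For $L\geqslant1$, let $\cS_m(L)$ be the class of isotropic vectors $Z\in\R^p$ such that, for every $1\leqslant k\leqslant m$, the orthogonal projection of $Z$ onto any $k$-dimensional subspace has a density bounded by $L^k$.
\end{definition}

Up to an absolute factor in $L$, the density bound is equivalent to
\begin{equation}\label{eq_sba}
\Prob\{\|P_FZ-z\|_2\leqslant\kappa\sqrt k\}\leqslant(L\kappa)^k
\end{equation}
for all $z$ and all $\kappa>0$, where $P_F$ projects onto the $k$-dimensional subspace $F$. This is Assumption 1.1 of \cite{mp}, restricted to $k\leqslant m$.

The $m$-dimensional marginals enter the upper bounds only through the next lemma. It is a version of \cite[Theorem 1.11]{mp}, and we prove it to show which marginals are used.

\begin{Lemma}[Distance to a subspace]\label{lem_distance}
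Let $Z$ be a random vector, not necessarily isotropic, whose $m$-dimensional marginals have densities bounded by $L^m$. For every subspace $E$ of dimension at most $2N$,
\[
\E\left(\frac{N}{\dist^2(\Sigma^{1/2}Z,E)}\right)^{m/2}\leqslant\Lambda^{m/2},\qquad \Lambda:=16\pi L^2 .
\]
\end{Lemma}

\begin{proof}
Put $T=P_{E^\perp}\Sigma^{1/2}$ and $d=\|TZ\|_2$. Let $\Gamma$ be an independent $m\times p$ standard gaussian matrix. Given $Z$, the vector $\Gamma TZ$ has law $\mathcal N(0,d^2I_m)$. Given $\Gamma$, it has a density bounded by $L^m\det(\Gamma TT^T\Gamma^T)^{-1/2}$. Divide $\Prob\{\|\Gamma TZ\|_2\leqslant\varepsilon\}$ by the volume of the ball of radius $\varepsilon$ and let $\varepsilon\to0$. By Fatou's lemma,
\[
\E(2\pi d^2)^{-m/2}\leqslant L^m\,\E\det(\Gamma TT^T\Gamma^T)^{-1/2}.
\]

The rows of $\Gamma T$ are independent with law $\mathcal N(0,T^TT)$, and $\Sigma-T^TT$ has rank at most $2N$. The determinant is the product of the squared distances from each row to the span of the previous rows. Given those rows, such a squared distance has the law of $\sum_ja_jg_j^2$. Here the $g_j$ are independent standard gaussians, and the $a_j$ are the eigenvalues of a compression of $T^TT$ to a subspace of codimension less than $N$. By interlacing, $a_j\geqslant\lambda_{j+3N}$. So each factor conditionally dominates $U=\sum_{j>k^*+3N}\lambda_jg_j^2$ in distribution.

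The weights in $U$ are at most $1/4$ and their sum is at least $N/4$. Since $1+2s\lambda\geqslant(1+s/2)^{4\lambda}$ for $0\leqslant\lambda\leqslant1/4$,
\[
\E U^{-1}=\int_0^\infty\E e^{-sU}ds\leqslant\int_0^\infty(1+s/2)^{-N/2}ds\leqslant\frac8N .
\]
Successive conditioning gives $\E\det(\Gamma TT^T\Gamma^T)^{-1/2}\leqslant(8/N)^{m/2}$.
\end{proof}

In particular, up to $2N$ samples are almost surely linearly independent. The second tool compares the population and empirical norms. Define
\[
\Theta=\sup_{x\neq0}\frac{x^T(\Sigma+I)x}{N^{-1}\sum_{i<N}\langle X_i,x\rangle^2+\|x\|_2^2}.
\]
Note that $\Theta$ does not depend on $X_N$.

\begin{Lemma}[Lower isomorphism]\label{lem_theta}
If $Z\in\cS_1(L)$, then $\E\Theta^3\leqslant C(L)$.
\end{Lemma}

\begin{proof}
We adapt the method of \cite{oliveira,mourtada}. Let $n=N-1$, $k=k^*$ and $0<\varepsilon\leqslant1/2$. Put $\Delta=N^{-1}\diag(1,\dots,1,\lambda_{k+1},\dots,\lambda_p)$, so that $\tr\Delta\leqslant2$. Let $\nu$ be the centered gaussian measure with covariance $N^{-1}\diag(1,\dots,1,\varepsilon^2\lambda_{k+1},\dots,\varepsilon^2\lambda_p)$. Define
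\[
f(g)=\prod_{i\leqslant n}\frac{\|g\|_2}{1+\varepsilon^{-2}\langle Z_i,g\rangle^2},\qquad
F_1=\int f\,d\nu,\qquad F_2=\prod_{i\leqslant n}(1+Z_i^T\Delta Z_i).
\]
The density of $\langle Z,g\rangle$ is at most $L/\|g\|_2$, so $\E F_1\leqslant(\pi L\varepsilon)^n$. By isotropy, $\E F_2\leqslant3^n$.

Suppose $\Theta>\varepsilon^{-2}$. Then there is $x$ with $x^T(\Sigma+I)x=1$, $\|x\|_2\leqslant\varepsilon$ and $\sum_{i\leqslant n}\langle X_i,x\rangle^2\leqslant N\varepsilon^2$. Put $a=\Sigma^{1/2}x$, so that $3/4\leqslant\|a\|_2^2\leqslant1$, and let $\rho=\mathcal N(a,\varepsilon^2\Delta)$. The formula for the relative entropy of gaussian measures gives
\[
\mathrm{KL}(\rho\|\nu)\leqslant k\log\frac1\varepsilon+\frac N2\|a\|_2^2+\frac{N}{2\varepsilon^2}\|x\|_2^2\leqslant k\log\frac1\varepsilon+N .
\]
Under $\rho$, projecting on $a$ shows that $\|g\|_2\geqslant\|a\|_2|1+s\gamma|$ for some $s>0$ and a standard gaussian $\gamma$. The density of $1+s\gamma$ on $[-1/2,1/2]$ is at most one. Hence $\Prob\{|1+s\gamma|\leqslant y\}\leqslant2y$ for all $y>0$, and
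\[
\int\log\|g\|_2\,d\rho\geqslant\tfrac12\log\tfrac34-1-\log2\geqslant-2 .
\]
By Jensen's inequality,
\[
\int\log(1+\varepsilon^{-2}\langle Z_i,g\rangle^2)\,d\rho\leqslant\varepsilon^{-2}\langle X_i,x\rangle^2+\log(1+Z_i^T\Delta Z_i).
\]
Insert these three bounds in $\log F_1\geqslant\int\log f\,d\rho-\mathrm{KL}(\rho\|\nu)$. We get $F_1F_2\geqslant e^{-4N}\varepsilon^k$.

Markov's inequality for $\sqrt{F_1F_2}$ and the Cauchy--Schwarz inequality now give
\[
\Prob\{\Theta>\varepsilon^{-2}\}\leqslant e^{2N}(3\pi L)^{n/2}\varepsilon^{(n-k)/2}\leqslant(C(L)\varepsilon^2)^{N/10}.
\]
Since $N/10\geqslant4$, the third moment is bounded.
\end{proof}

\subsection{Leaving one sample out}

Let $h_1,\dots,h_N$ be the columns of $\X^\dagger$, so that $\cV=\sum_i\|\Sigma^{1/2}h_i\|_2^2$. Let $P'$ be the orthogonal projection onto $\{X_1,\dots,X_{N-1}\}^\perp$. Then $h_N=P'X_N/\|P'X_N\|_2^2$, because this vector lies in the span of the samples and is mapped by $\X$ to $e_N$. Put
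\[
w=\frac{N}{\|P'X_N\|_2^2},\qquad u=\frac{P'X_N}{\|P'X_N\|_2},
\]
\[
A=\Sigma^{1/2}P'\Sigma^{1/2},\qquad B=(\Sigma+I)^{1/2}P'(\Sigma+I)^{1/2}.
\]
We have
\begin{equation}\label{eq_loo}
\Sigma^{1/2}h_N=\frac{AZ_N}{Z_N^TAZ_N},\qquad
N(\Sigma^{1/2}h_N)_j^2=w\lambda_ju_j^2=\frac{w^2}{N}(AZ_N)_j^2 .
\end{equation}
Every $x$ in the range of $P'$ satisfies $x^T(\Sigma+I)x\leqslant\Theta\|x\|_2^2$. Consequently
\begin{equation}\label{eq_AB}
u^T(\Sigma+I)u\leqslant\Theta,\qquad \|B\|\leqslant\Theta,\qquad A=M^{1/2}BM^{1/2}\preceq\Theta M .
\end{equation}
Finally, for $Z\in\cS_m(L)$, Lemma \ref{lem_distance} gives
\begin{equation}\label{eq_w}
\E[w^{m/2}\mid X_1,\dots,X_{N-1}]\leqslant\Lambda^{m/2}.
\end{equation}

\section{Main Result}\label{sec_main}

We first define two complexity parameters. The one for the bias is
\[
b_m=b_G+\mu_1\sum_j\beta_j^2\min\{1,N^{2/m}\mu_j\}.
\]
For the variance, set $v_1=N\mu_1$ and $v_2=\mu_1$. For $m\geqslant3$, let $v_m$ be the solution $t>0$ of the fixed point equation
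\begin{equation}\label{eq_fixed}
t=\frac1N\sum_j\phi(x_j),\qquad x_j=\mu_j\Big(\frac{\mu_j}{t}\Big)^{\frac{2}{m-2}},\qquad \phi(x)=\min\{x,x^2\}.
\end{equation}
The right-hand side decreases continuously from $\infty$ to $0$, so there is exactly one solution.

\begin{thm}\label{thm_main}
Assume (\ref{eq_standing}), and let $\alpha^*\in\R^p$ and $L\geqslant1$.
\begin{enumerate}
\item[(i)] There is $Z\in\cS_m(1)$ such that $\Prob\{\cB\geqslant cb_m\}\geqslant c$. If $v_m\geqslant1/N$, there is also $Z\in\cS_m(1)$ such that $\Prob\{\cV\geqslant cv_m\}\geqslant c$. Both are finite mixtures of centered gaussian vectors.
\item[(ii)] For every $Z\in\cS_m(L)$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cB\leqslant C(L,\delta)\,m\,b_m,\qquad \cV\leqslant C(L,\delta)\,m\,v_m .
\]
\item[(iii)] For $m\geqslant2$, whatever the size of $v_m$,
\[
c\,v_m\leqslant\sup_{Z\in\cS_m(L)}\E\cV\leqslant C(L)\,m\,v_m .
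\]
For $m=1$ the supremum is infinite.
\end{enumerate}
\end{thm}

Thus, for fixed $m$ and $v_m\geqslant1/N$, the worst-case prediction error has order $b_m+\sigma^2v_m$ in probability. The next statement compares $v_m$ with the gaussian rate.

\begin{prop}[Exact exponents]\label{prop_exponent}
Let $\gamma_3=1/3$ and $\gamma_m=m/(m+4)$ for $m\geqslant4$. Under (\ref{eq_standing}), for $m\geqslant3$,
\[
v_G/3\leqslant v_m\leqslant v_G^{\gamma_m}.
\]
For each integer $1\leqslant d\leqslant N/2$ there is a covariance satisfying (\ref{eq_standing}) for which $v_m\asymp v_G^{\gamma_m}$, with $v_G\asymp d/N$ if $m=3$ and $v_G\asymp(d/N)^{1+4/m}$ if $m\geqslant4$.
\end{prop}

\begin{proof}
Let $t=v_m$. If $\mu_j\geqslant t$, then $\mu_j^2\leqslant\phi(x_j)$. The other $\mu_j^2$ sum to at most $2Nt$ by (\ref{eq_spectrum}). Hence $v_G\leqslant3t$. For $m=3$ we have $\phi(x_j)\leqslant x_j\leqslant\mu_j^2t^{-2}$, so $t^3\leqslant v_G$. For $m\geqslant4$ the exponent $2(m-2)/m$ lies in $[1,2]$. Therefore $\phi(x_j)\leqslant x_j^{2(m-2)/m}=\mu_j^2t^{-4/m}$, and $t^{1+4/m}\leqslant v_G$.

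For the example put $\theta=d/N$, with $a=1$ if $m=3$ and $a=\theta^{2/m}$ otherwise. Take $d$ eigenvalues equal to $a$ and $N^3$ eigenvalues equal to $N^{-2}$. Then $k^*\leqslant d$ and $1\leqslant\lambda_*\leqslant3/2$. So $\mu_j\asymp a$ for $j\leqslant d$, and $v_G\asymp\theta a^2$. If $m\geqslant4$ and $t\leqslant\theta$, then $x_j\gtrsim1$ for $j\leqslant d$, and (\ref{eq_fixed}) gives $t\gtrsim\theta$. If $m=3$ and $t\leqslant\theta^{1/3}$, then $\phi(x_j)\gtrsim\theta^{-2/3}$ for $j\leqslant d$, and $t\gtrsim\theta^{1/3}$. In all cases $t\gtrsim v_G^{\gamma_m}$.
\end{proof}

Following \cite{bllt}, with $4$ as the constant in the definition of $k^*$, we call a sequence of covariances with $\|\Sigma\|=1$ \emph{benign} if $r_0(\Sigma)/N$, $k^*/N$ and $N/R_{k^*}(\Sigma)$ tend to zero as $N\to\infty$.

\begin{cor}[The threshold is three]\label{cor_three}
Take any benign sequence of covariances, signals with $\|\alpha^*\|_2\leqslant1$, and $\sigma=1$. Fix $L\geqslant1$ and let $N$ be large.
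\begin{enumerate}
\item[(a)] Uniformly over $Z\in\cS_3(L)$, we have $\E\cR\leqslant C(L)(\lambda_*+v_G^{1/3})\to0$.
\item[(b)] Uniformly over $Z\in\cS_2(L)$, we have $\E\cR\leqslant C(L)$. Some $Z\in\cS_2(1)$ has $\Prob\{\cR\geqslant c\}\geqslant c$.
\item[(c)] Uniformly over $Z\in\cS_1(L)$, the ratio $\cR/N$ is bounded in probability. Some $Z\in\cS_1(1)$ has $\Prob\{\cR\geqslant cN\}\geqslant c$.
\end{enumerate}
The examples in (b) and (c) are sub-gaussian with an absolute constant.
\end{cor}

\begin{proof}
Here $\lambda_*\leqslant r_0(\Sigma)/N\to0$, so $\mu_1\to1$. Since $P\alpha^*$ lies in the range of $P'$, we have $\cB\leqslant\Theta\lambda_*\|\alpha^*\|_2^2$, where $\Theta$ refers to the normalized problem. Now apply Lemma \ref{lem_theta}, Theorem \ref{thm_main} and Proposition \ref{prop_exponent}. The examples, given in (\ref{eq_two}) below, are mixtures of two centered gaussians. Their covariances are at most $3I$ once $\mu_1\geqslant1/2$.
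\end{proof}

\subsection{Example}\label{sub_example}

Take $k$ eigenvalues equal to $1$ and $p-k$ equal to $\varepsilon$, where $1\leqslant k\leqslant N/2$, $p\geqslant5N$ and $\varepsilon p\leqslant N$. Then $k^*=k$, with $\mu_j\geqslant1/2$ for $j\leqslant k$ and $\mu_j\asymp N/p$ for $j>k$. For $m\geqslant3$,
\[
v_G\asymp\frac kN+\frac Np,\qquad v_m\asymp\Big(\frac kN\Big)^{1-2/m}+\frac Np .
\]
Indeed, for $t\lesssim1$ the first $k$ indices contribute an amount of order $(k/N)t^{-2/(m-2)}$ to (\ref{eq_fixed}). The other indices contribute at most $t/2$ if $t\geqslant4\mu_p$, and in any case $v_m\geqslant v_G/3$. When $k=1$ and $p\geqslant N^2$, we get $v_m\asymp N^{2/m-1}$ for all $m\geqslant1$. The successive rates are $N,\,1,\,N^{-1/3},\,N^{-1/2},\dots$, against the gaussian $N^{-1}$.

The bias can grow too. If $\alpha^*$ is supported on the last $p-k$ coordinates, then
\[
b_G\asymp\|\Sigma^{1/2}\alpha^*\|_2^2,\qquad b_m\asymp\min\{N^{2/m},p/N\}\,b_G .
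\]
So for every fixed $m$ there are problems with $b_G+v_G\to0$ and $b_m\to\infty$. The norm condition on the signal in Corollary \ref{cor_three}(a) cannot be replaced by $b_G\to0$.

Lastly, for sub-gaussian inputs \cite[Section 3.1]{shang} evaluates its prediction bound as a multiple of $\|\alpha^*\|_2^2\tr(\Sigma)/p$. A bound of that form, with $p$ in the denominator, cannot hold for all covariances. Take $k=1$, $\varepsilon=N/p$, $\alpha^*=e_1$ and $\sigma=0$. Then $b_G\asymp1$, which is a lower bound for gaussian inputs by Step 1 of subsection \ref{sub_bias_lower}, whereas $\tr(\Sigma)/p\asymp N/p$.

\section{Estimation error and small singular values}\label{sec_estimation}

Let $K=(\X\X^T)^{-1}$. The entry $K_{ii}$ is the inverse squared distance from $X_i$ to the span of the other samples; summing over $i$ is the negative second moment identity of \cite{tv}. For $Z\in\cS_2(L)$, Lemma \ref{lem_distance} therefore bounds the estimation error:
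\[
\E\|\hat\alpha-\alpha^*\|_2^2=\E\|P\alpha^*\|_2^2+\sigma^2\E\tr K\leqslant\|\alpha^*\|_2^2+\Lambda\sigma^2 .
\]
For the prediction error we need higher powers of $K$.

\begin{thm}[Small singular values]\label{thm_singular}
Let $Z\in\cS_m(L)$. If $m\geqslant2$, then $\E\tr[(NK)^{m/2}]\leqslant(m\Lambda)^{m/2}N$. For all $m\geqslant1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|NK\|\leqslant m\Lambda(N/\delta)^{2/m}.
\]
\end{thm}

A bound on the diagonal of $K$ is not enough for this, since it allows an eigenvalue $N$ times larger. The next lemma shows that such eigenvalues would force a blow-up before the sample size doubles. Telescoping over the sample size is in the spirit of pinning arguments such as \cite{montanari}.

\begin{Lemma}[Higher negative moments]\label{lem_schatten}
Let $X_1,\dots,X_{2N}$ be exchangeable random vectors that are almost surely linearly independent. Let $K_n$ be the inverse of the Gram matrix of the first $n$ of them. For $r\geqslant1$,
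\[
\E\tr K_N^r\leqslant(2r)^rN\eta,\qquad \eta:=\E\dist\big(X_{2N},\mathrm{span}(X_1,\dots,X_{2N-1})\big)^{-2r}.
\]
\end{Lemma}

\begin{proof}
Assume $\eta<\infty$. Distances decrease when vectors are added, so $\E[(K_n)_{ii}^r]\leqslant\eta$ for $i\leqslant n\leqslant2N$. This settles $r=1$. It also shows that $\Psi_n:=\E\tr K_n^r\leqslant\E(\tr K_n)^r$ is finite.

Let $r>1$ and $N<n\leqslant2N$, and write $K=K_n$ in this proof. Define the unit vector $a=K^{1/2}e_n/\sqrt{K_{nn}}$ and the projection $Q=I-aa^T$. By the Schur complement formula,
\[
K_{n-1}\oplus0=K-\frac{Ke_ne_n^TK}{K_{nn}}=K^{1/2}QK^{1/2},
\]
and this matrix has the same eigenvalues as $QKQ$. Let $(f_i)$ be an orthonormal basis of $a^\perp$ made of eigenvectors of $QKQ$. By Jensen's inequality,
\[
\tr K_{n-1}^r=\sum_i(f_i^TKf_i)^r\leqslant\sum_if_i^TK^rf_i=\tr K^r-a^TK^ra .
\]
Hence $\E\,a^TK^ra\leqslant\Psi_n-\Psi_{n-1}$. Jensen's inequality also gives
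\[
(K^r)_{nn}=K_{nn}\,a^TK^{r-1}a\leqslant K_{nn}(a^TK^ra)^{1-1/r}.
\]
By exchangeability and H\"older's inequality,
\[
\Psi_n=n\,\E(K^r)_{nn}\leqslant2N\eta^{1/r}(\Psi_n-\Psi_{n-1})^{1-1/r}.
\]

Put $s=1/(r-1)$. The last bound reads $\Psi_n-\Psi_{n-1}\geqslant(2N)^{-1-s}\eta^{-s}\Psi_n^{1+s}$. By convexity of $x\mapsto x^{-s}$,
\[
\Psi_{n-1}^{-s}-\Psi_n^{-s}\geqslant s\Psi_n^{-1-s}(\Psi_n-\Psi_{n-1})\geqslant s(2N)^{-1-s}\eta^{-s}.
\]
Summing over $N<n\leqslant2N$ gives $\Psi_N^{-s}\geqslant\frac s2(2N\eta)^{-s}$. Thus $\Psi_N\leqslant2N\eta(2r-2)^{r-1}\leqslant(2r)^rN\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_singular}]
For $m\geqslant2$, draw $N$ more independent samples and apply Lemma \ref{lem_schatten} with $r=m/2$. Lemma \ref{lem_distance} gives $\eta\leqslant(\Lambda/N)^r$. For $m=1$, we have $\E\|NK\|^{1/2}\leqslant\sum_i\E(NK_{ii})^{1/2}\leqslant N\Lambda^{1/2}$. In both cases the last claim follows from Markov's inequality.
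\end{proof}

\section{Prediction error: upper bounds}\label{sec_upper}

In this section $Z\in\cS_m(L)$. We prove part (ii) of Theorem \ref{thm_main} and the upper bound in part (iii).

\subsection{Variance}\label{sub_var_upper}

By Markov's inequality it suffices to bound $\E\cV^{1/2}$ for $m=1$, and $\E\cV$ for $m\geqslant2$. Since $\Sigma\preceq\mu_1(\Sigma+I)$, equations (\ref{eq_loo}) and (\ref{eq_AB}) give $N\|\Sigma^{1/2}h_N\|_2^2\leqslant\mu_1\Theta w$. By (\ref{eq_w}) and Lemma \ref{lem_theta},
\begin{align*}
\E\cV^{1/2}&\leqslant N\,\E\|\Sigma^{1/2}h_N\|_2\leqslant C(L)\sqrt{N\mu_1}&&\text{if }m=1,\\
\E\cV&=N\,\E\|\Sigma^{1/2}h_N\|_2^2\leqslant C(L)\mu_1&&\text{if }m=2 .
\end{align*}

Now let $m\geqslant3$. Write $r=m/2$, $r'=r/(r-1)\leqslant3$, $t=v_m$ and $W_j=(\mu_j/t)^{1/(r-1)}$. Then $x_j=\mu_jW_j$ and $\sum_j\phi(x_j)=Nt$. Let $J=\{j:x_j\geqslant1\}$. Split $\cV=\sum_j\lambda_j(\X^\dagger\X^{\dagger T})_{jj}$ as $\cV_J+\cV_{J^c}$ according to the index $j$.

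\emph{Coordinates in $J$.} Let $H=(\Sigma+I)^{1/2}\X^\dagger\X^{\dagger T}(\Sigma+I)^{1/2}$. Its nonzero eigenvalues are those of $\X^{\dagger T}(\Sigma+I)\X^\dagger$. Since $\Sigma+I\preceq\Theta(N^{-1}\X^T\X+I)$,
\begin{equation}\label{eq_H}
\X^{\dagger T}(\Sigma+I)\X^\dagger\preceq\frac\Theta N(I_N+NK).
\end{equation}
Also $\sum_{j\in J}\mu_j^{r'}=t^{r'-1}\sum_{j\in J}x_j\leqslant Nt^{r'}$ and $\sum_jH_{jj}^r\leqslant\tr H^r$. H\"older's inequality gives
\[
\cV_J=\sum_{j\in J}\mu_jH_{jj}\leqslant N^{1/r'}t\,\|H\|_{S_r}\leqslant t\,\Theta\big(1+N^{-1/r}\|NK\|_{S_r}\big).
\]
By H\"older's inequality again and Theorem \ref{thm_singular},
\[
\E\cV_J\leqslant t(1+m\Lambda)(\E\Theta^{r'})^{1/r'}\leqslant C(L)mt .
\]

\emph{Coordinates outside $J$.} By (\ref{eq_loo}), $\E\cV_{J^c}=\E\sum_{j\notin J}w\lambda_ju_j^2$. Consider first the indices with $w>\Lambda W_j$. They satisfy $\mu_j=tW_j^{r-1}\leqslant t(w/\Lambda)^{r-1}$. As $\lambda_j=\mu_j(\lambda_j+1)$, their total contribution is at most $t\Lambda(w/\Lambda)^r\Theta$ by (\ref{eq_AB}). By (\ref{eq_w}), its expectation is at most $t\Lambda\,\E\Theta$.

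For the other indices we use the last expression in (\ref{eq_loo}) and the isotropy of $Z_N$. Their expected contribution is at most
\begin{equation}\label{eq_smallw}
\frac{\Lambda^2}{N}\E\sum_{j\notin J}W_j^2(AZ_N)_j^2=\frac{\Lambda^2}{N}\E\sum_{j\notin J}\sum_lW_j^2\mu_j\mu_lB_{jl}^2 .
\end{equation}
Fix $j\notin J$. If $\mu_l\leqslant\mu_j$, then $W_j^2\mu_j\mu_l\leqslant x_j^2=\phi(x_j)$. If $\mu_l>\mu_j$, then $W_j\leqslant W_l$ and $x_j\leqslant\min\{1,x_l\}$, so $W_j^2\mu_j\mu_l\leqslant x_jx_l\leqslant\phi(x_l)$. Every row and every column of $B$ has Euclidean norm at most $\Theta$. Hence (\ref{eq_smallw}) is at most $2\Lambda^2t\,\E\Theta^2$. Altogether $\E\cV\leqslant C(L)mv_m$. \qed

\subsection{Bias}

Put $W=N^{2/m}$. Write $\alpha^*=\alpha'+\alpha''$, where $\alpha''$ keeps the coordinates with $W\mu_j\leqslant1/2$, and split $\beta=\beta'+\beta''$ in the same way. Since $P\preceq P'$, equation (\ref{eq_AB}) gives
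\[
\|\Sigma^{1/2}P\alpha'\|_2^2=\|M^{1/2}(\Sigma+I)^{1/2}P(\Sigma+I)^{1/2}\beta'\|_2^2\leqslant\mu_1\Theta^2\|\beta'\|_2^2\leqslant2\Theta^2b_m .
\]

Let $b''=\sum_j\mu_j(\beta_j'')^2$, and note that $(1+\mu_1W)b''\leqslant b_m$. On the support of $\alpha''$ we have $\lambda_j\leqslant1$. So $\|\Sigma^{1/2}\alpha''\|_2^2\leqslant4b''$ and $\E\|\X\alpha''\|_2^2\leqslant4Nb''$. Using $P=I-\X^\dagger\X$ and (\ref{eq_H}),
\[
\|\Sigma^{1/2}P\alpha''\|_2^2\leqslant8b''+2\mu_1\Theta\,(1+\|NK\|)\,\frac{\|\X\alpha''\|_2^2}{N}.
\]
Apply Markov's inequality to $\Theta$ and to $\|\X\alpha''\|_2^2$, and Theorem \ref{thm_singular} to $\|NK\|$. With probability at least $1-\delta/2$ we obtain
\[
\cB\leqslant C(L,\delta)\big(b_m+b''+m\mu_1Wb''\big)\leqslant C'(L,\delta)\,m\,b_m .
\]
Together with subsection \ref{sub_var_upper}, this proves part (ii). \qed

\section{Prediction error: lower bounds}\label{sec_lower}

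We now prove part (i) of Theorem \ref{thm_main} and the rest of part (iii). The examples contain rare samples that are shrunk in almost all directions but keep a chosen coordinate $j$. The first lemma shows that the other samples leave this coordinate partly undetermined. The second shows that a rare sample then has a large influence on the prediction.

\begin{Lemma}\label{lem_diagonal}
Fix $j$ and $n\leqslant N$. Let $Z_1,\dots,Z_n$ be independent centered gaussian vectors with diagonal covariances $D^{(i)}\succeq\frac12D^{(i)}_{jj}I\succ0$. Let $Q$ be the orthogonal projection onto $\{\Sigma^{1/2}Z_1,\dots,\Sigma^{1/2}Z_n\}^\perp$. Then, for $\delta\in(0,1)$,
\[
\Prob\{(1+\lambda_j)Q_{jj}\geqslant\delta/51\}\geqslant1-\delta .
\]
\end{Lemma}

\begin{proof}
Rescaling the vectors does not change $Q$, so assume $D^{(i)}_{jj}=1$. The $j$-th coordinates of the $Z_i$ then form a standard gaussian vector $g\in\R^n$. It is independent of the Gram matrix $G$ of the vectors $\Sigma^{1/2}Z_i$ with coordinate $j$ deleted. By the Sherman--Morrison formula,
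\[
Q_{jj}=1-\lambda_jg^T(G+\lambda_jgg^T)^{-1}g=(1+\lambda_jg^TG^{-1}g)^{-1}.
\]
The entry $(G^{-1})_{ii}$ is the inverse squared distance from $\Sigma^{1/2}Z_i$ to the span of $e_j$ and the other vectors. Lemma \ref{lem_distance}, with $m=2$ and $L=1$, gives $\E\tr G^{-1}\leqslant16\pi$. So $\E[1/Q_{jj}]\leqslant51(1+\lambda_j)$, and Markov's inequality applies.
\end{proof}

\begin{Lemma}\label{lem_influence}
Fix $X_1,\dots,X_{N-1}$ such that $A_{jj}\geqslant c_1\mu_j$ and $A\preceq C_1M$. Let $W>0$, and let $Z_N$ be a centered gaussian vector with a nondegenerate covariance $D$ such that
\[
D\succeq\frac{N}{\mu_jW}e_je_j^T,\qquad \tr(MD)\leqslant\frac{4N}{W}.
\]
Then $\|\Sigma^{1/2}h_N\|_2^2\geqslant c_2\mu_jW/N$ with probability at least $3/4$, where $c_2>0$ depends only on $c_1$ and $C_1$.
\end{Lemma}

\begin{proof}
The gaussian variable $(AZ_N)_j$ has variance at least $c_1^2N\mu_j/W$. With probability at least $7/8$, its square exceeds $1/64$ of this number. By Markov's inequality, $Z_N^TAZ_N\leqslant32C_1N/W$ with probability at least $7/8$. Now use (\ref{eq_loo}).
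\end{proof}

\subsection{Variance}

Take a set $J\subset[p]$ and numbers $W_j\geqslant1$ and $q_j>0$, for $j\in J$, such that
\begin{equation}\label{eq_budget}
Nq_j\leqslant\tfrac14\min\{1,\mu_jW_j\},\qquad \sum_{j\in J}q_jW_j^{m/2}\leqslant\tfrac14 .
\end{equation}
Put $q_0=1-\sum_{j\in J}q_j\geqslant3/4$. Draw a type $\tau\in\{0\}\cup J$ with these probabilities, and then draw $Z\sim\mathcal N(0,D_\tau)$, where
\[
D_j=\frac1{W_j}\Big(I+\frac N{\mu_j}e_je_j^T\Big)\quad(j\in J),\qquad D_0=\frac1{q_0}\Big(I-\sum_{j\in J}q_jD_j\Big).
\]

\begin{prop}\label{prop_mixture}
The vector $Z$ is well defined and belongs to $\cS_m(1)$. With $S=\sum_{j\in J}q_j\mu_jW_j$,
\[
\E\cV\geqslant cS,\qquad \Prob\{\cV\geqslant cS\}\geqslant c\Big(1+\frac{\max_{j\in J}\mu_jW_j}{NS}\Big)^{-1}.
\]
\end{prop}

\begin{proof}
By (\ref{eq_budget}), $\sum_{j\in J}q_jD_j\preceq\frac14I+\frac14I$. Hence $\frac12I\preceq q_0D_0\preceq I$, and $Z$ is isotropic by construction. For $k\leqslant m$, its $k$-dimensional marginals have densities at most
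\[
\pi^{-k/2}+(2\pi)^{-k/2}\sum_{j\in J}q_jW_j^{k/2}\leqslant1 .
\]

Let $\tau_i$ be the type of sample $i$, and fix $j\in J$. With probability at least $3/4$, none of the first $N-1$ samples has type $j$. Given any such types, Lemma \ref{lem_diagonal} applies to $P'$, and $A_{jj}=\mu_j(1+\lambda_j)P'_{jj}$. Combine this with Lemma \ref{lem_theta} and (\ref{eq_AB}). With probability at least $1/2$, we have both $A_{jj}\geqslant c_1\mu_j$ and $A\preceq C_1M$. This event is independent of the last sample, and $\tr(MD_j)\leqslant3N/W_j$. By Lemma \ref{lem_influence},
\[
\Prob\{\|\Sigma^{1/2}h_N\|_2^2\geqslant a_j\mid\tau_N=j\}\geqslant\tfrac14,\qquad a_j:=c_2\mu_jW_j/N .
\]

Set $a_0=0$ and $U=\sum_ia_{\tau_i}\mathbf 1\{\|\Sigma^{1/2}h_i\|_2^2\geqslant a_{\tau_i}\}$. Then $U\leqslant\cV$, and $\E U\geqslant c_2S/4$ by exchangeability. Moreover $U\leqslant\sum_ia_{\tau_i}$, which is a sum of independent variables. So
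\[
\E U^2\leqslant(c_2S)^2+c_2S\max_ja_j .
\]
The Paley--Zygmund inequality completes the proof.
\end{proof}

It remains to choose the parameters.

\emph{The case $m\geqslant3$.} Let $r=m/2$, $t=v_m$, and let $x_j$ be as in (\ref{eq_fixed}). Take
\[
J=\{j:\mu_j>t/4\},\qquad W_j=\Big(\frac{4\mu_j}{t}\Big)^{\frac1{r-1}},\qquad q_j=\frac{\min\{1,x_j\}}{256N}.
\]
Then $W_j\geqslant1$ and $x_j\leqslant\mu_jW_j\leqslant16x_j$. It follows that $W_j^r=4\mu_jW_j/t\leqslant64x_j/t$, and
\[
\sum_{j\in J}q_jW_j^r\leqslant\frac1{4Nt}\sum_j\phi(x_j)=\frac14 .
\]
So (\ref{eq_budget}) holds. For $j\notin J$ we have $\phi(x_j)\leqslant\mu_j^2\leqslant\mu_jt/4$, and these terms sum to at most $Nt/2$. Therefore
\[
S\geqslant\frac1{256N}\sum_{j\in J}\phi(x_j)\geqslant\frac t{512}.
\]
This gives the lower bound in (iii). If $Nt\geqslant1$, then $x_j\leqslant\max\{1,\phi(x_j)\}\leqslant Nt$. Thus $\max_j\mu_jW_j\lesssim NS$, which gives the variance bound in (i).

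\emph{The cases $m=1,2$.} Here $v_m=\mu_1N^{2/m-1}$, and we take $J=\{1\}$. If $v_m\geqslant1/N$, then (\ref{eq_budget}) holds for
\begin{equation}\label{eq_two}
q_1=\frac1{4N},\qquad W_1=N^{2/m},\qquad\text{so that}\quad D_1=N^{-2/m}I+v_m^{-1}e_1e_1^T .
\end{equation}
We have $S=v_m/4$ and $\mu_1W_1=4NS$, which gives the variance bound in (i). For (iii), let $W_1$ be large and take $q_1=W_1^{-m/2}/4$. Then (\ref{eq_budget}) holds and $S=\mu_1W_1^{1-m/2}/4$. This equals $v_2/4$ for $m=2$, and it tends to infinity with $W_1$ for $m=1$. \qed

\subsection{Bias}\label{sub_bias_lower}

Put $W=N^{2/m}$ and $s=\sum_j\beta_j^2\min\{1,W\mu_j\}$, so that $b_m=b_G+\mu_1s$. It suffices to attain each of the two terms by some input. We use the following form of the reverse Markov inequality: if $a_j\geqslant0$ and the events $E_j$ have probability at least $\theta$, then
\begin{equation}\label{eq_reverse}
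\Prob\Big\{\sum_ja_j\mathbf 1_{E_j}\geqslant\frac\theta2\sum_ja_j\Big\}\geqslant\frac\theta2 .
\end{equation}

\emph{Step 1: the term $b_G$.} This step is a version in probability of the gaussian lower bound of \cite{ls}. Let $Z$ be standard gaussian; it belongs to $\cS_m(1)$. Changing the sign of column $j$ of $\X$ preserves the law of $\X$ and the entry $P_{jj}$. It changes the sign of $P_{jl}$ for every $l\neq j$. Together with Lemma \ref{lem_diagonal}, this shows that with probability at least $1/4$,
\[
|(P\alpha^*)_j|\geqslant P_{jj}|\alpha_j^*|\geqslant\frac{|\alpha_j^*|}{102(1+\lambda_j)} .
\]
On that event $\lambda_j(P\alpha^*)_j^2\gtrsim\mu_j\beta_j^2$. By (\ref{eq_reverse}), $\Prob\{\cB\geqslant cb_G\}\geqslant1/8$.

If $W\mu_1\leqslant1$, then $\mu_1s\leqslant b_G$ and we are done. From now on $W\mu_1>1$ and $s>0$.

\emph{Step 2: a rare sample aligned with the signal.} Define $z\in\R^p$ by
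\[
z_j=\sqrt{\frac N{Ws}}\;\frac{\min\{1,W\mu_j\}}{\sqrt{\mu_j}}\;\beta_j .
\]
Then
\[
\|z\|_2^2\leqslant N,\qquad z^TMz\leqslant\frac NW,\qquad \sum_jz_j\sqrt{\mu_j}\beta_j=\sqrt{\frac{Ns}W},
\]
and the terms of the last sum are nonnegative. Let $q=1/(12N)$. Let $Z$ be the mixture, with weights $1-2q$, $q$ and $q$, of the centered gaussians with covariances
\[
D_0=\tfrac12I,\qquad D_1=\frac1W\Big(I+\frac N{\mu_1}e_1e_1^T\Big)+zz^T,\qquad D_2=\frac{I-(1-2q)D_0-qD_1}{q}.
\]
Since $\|D_1\|\leqslant3N$, we have $D_2\succeq I$. The vector $Z$ is isotropic. For $k\leqslant m$, its $k$-dimensional marginal densities are at most $\pi^{-k/2}+qW^{m/2}\leqslant1$. Thus $Z\in\cS_m(1)$.

With probability at least $1/15$, one sample has covariance $D_1$ and all others have covariance $D_0$. We condition on this event and, by symmetry, place the exceptional sample last. Then $P'$ has the same law as for standard gaussian inputs. Put $y=\Sigma^{1/2}P'\alpha^*$. Since $P=P'-uu^T$,
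\begin{equation}\label{eq_update}
\Sigma^{1/2}P\alpha^*=y-\langle Z_N,y\rangle\,\Sigma^{1/2}h_N .
\end{equation}

\emph{Step 3: the last term in (\ref{eq_update}) is large.} The diagonal part of the sum $\langle z,y\rangle=\sum_{j,l}z_j\sqrt{\lambda_j}P'_{jl}\alpha_l^*$ equals
\[
\sum_jz_j\sqrt{\mu_j}\beta_j\,(1+\lambda_j)P'_{jj}.
\]
By Lemma \ref{lem_diagonal} and (\ref{eq_reverse}), it is at least $c\sqrt{Ns/W}$ with probability at least $1/4$.

The matrix $P'$ has the same law as $(\varepsilon_j\varepsilon_lP'_{jl})$, where the $\varepsilon_j$ are independent random signs. After this substitution, and given $P'$, the sum is a polynomial $f$ of degree two in the signs, whose mean is the diagonal part. Bonami's inequality states that $\E f^4\leqslant81(\E f^2)^2$ for such polynomials \cite[Chapter 9]{odonnell}. By the Paley--Zygmund inequality, $|f|\geqslant\frac12(\E f^2)^{1/2}\geqslant\frac12|\E f|$ with probability at least $1/144$. Hence $\langle z,y\rangle^2\gtrsim Ns/W$ with probability at least $1/576$.

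By Lemma \ref{lem_diagonal}, and by Lemma \ref{lem_theta} for standard gaussian inputs, we can choose absolute constants $c_1,C_1$ so that $A_{11}\geqslant c_1\mu_1$ and $A\preceq C_1M$ hold outside an event of probability $1/1152$. Fix the first $N-1$ samples so that all three properties hold. Since $\tr(MD_1)\leqslant4N/W$, Lemma \ref{lem_influence} applies with $j=1$. Also $\langle Z_N,y\rangle$ is gaussian with variance at least $\langle z,y\rangle^2$. With conditional probability at least $1/2$,
\[
\langle Z_N,y\rangle^2\|\Sigma^{1/2}h_N\|_2^2\gtrsim\frac{Ns}W\cdot\frac{\mu_1W}N=\mu_1s .
\]
So there is an absolute $c_3>0$ such that, with probability at least $c_3$, the last term in (\ref{eq_update}) has norm at least $2c_3\sqrt{\mu_1s}$.

\emph{Step 4: excluding cancellation.} Suppose first that
\[
\Prob\{\|y\|_2\geqslant c_3\sqrt{\mu_1s}\}\leqslant c_3/2 .
\]
Then, by (\ref{eq_update}), the mixture has $\cB\geqslant c_3^2\mu_1s$ with unconditional probability at least $c_3/30$.

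Otherwise we use the standard gaussian input. The law of $y$ is unchanged and (\ref{eq_update}) still holds. By the Cauchy--Schwarz inequality and the case $m=2$ of subsection \ref{sub_var_upper},
\[
\E\,\frac{|\langle Z_N,y\rangle|}{\|y\|_2}\|\Sigma^{1/2}h_N\|_2\leqslant\Big(\frac{\E\cV}N\Big)^{1/2}\leqslant\frac C{\sqrt N},
\]
with the convention $0/0=0$. So $\cB\geqslant\|y\|_2^2/4$ outside an event of probability $2C/\sqrt N$. For $N_0$ large enough, $\cB\geqslant c_3^2\mu_1s/4$ with probability at least $c_3/4$. This completes the proof of Theorem \ref{thm_main}. \qed

\section{Discussion}\label{sec_discussion}

\subsection{Why dimension three?}\label{sub_why}

In the normalization $\lambda_*=1$, equation (\ref{eq_loo}) gives $\E\cV=\E[w\cdot u^T\Sigma u]$. One-dimensional marginals keep the second factor bounded, through $\Theta$. The $m$-dimensional marginals bound the moment of order $m/2$ of the weight $w$. Two dimensions bound the mean of $w$, so the error stays bounded, but this mean may be carried by rare samples for which $u^T\Sigma u$ is not small. Three dimensions make $w$ uniformly integrable, and this excludes such a contribution.

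It matters that (\ref{eq_sba}) holds at all radii. The weak assumption in \cite{mp,shang} uses a single radius $\kappa$, but all dimensions. If it is imposed for $k\leqslant m$ only, with $m$ fixed, then for large $N$ it allows a mass $1/N$ arbitrarily close to the origin. Since $\|h_i\|_2\geqslant1/\|X_i\|_2$, the variance can then be made arbitrarily large with probability at least $1/2$.

\subsection{When does the gaussian variance return?}

Let $m\geqslant2$ and $Z\in\cS_m(L)$. Split $\E[w\cdot u^T\Sigma u]$ at $w=e\Lambda$. By (\ref{eq_loo}), (\ref{eq_AB}) and (\ref{eq_w}),
\[
\E\cV\leqslant\frac{e^2\Lambda^2}N\E\tr A^2+\Lambda e^{1-m/2}\E\Theta\leqslant C(L)\big(v_G+e^{-m/2}\big).
\]
So $m\geqslant2\log N$ gives the gaussian variance bound whenever $v_G\geqslant1/N$. The example with one spike in subsection \ref{sub_example} has $v_m/v_G\asymp N^{2/m}$, and the constants in our lower bounds do not depend on $m$. Hence $m=o(\log N)$ is not enough.

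\subsection{The untruncated effective rank}

Section 6.2 of \cite{shang} considers benign overfitting in terms of $r_0(\Sigma)$ alone. This is exactly the right parameter for the variance when $m\leqslant2$. If $k^*=0$, then $\mu_1=N/(N+r_0(\Sigma))$. If $k^*\geqslant1$, then $\mu_1\geqslant1/5$ and $r_0(\Sigma)<4N$. Therefore
\[
v_2\asymp\min\Big\{1,\frac N{r_0(\Sigma)}\Big\},\qquad v_1\asymp\min\Big\{N,\frac{N^2}{r_0(\Sigma)}\Big\}.
\]

To sum up, under (\ref{eq_standing}) the variance tends to zero in probability, uniformly over $\cS_m(L)$, if and only if $v_m\to0$. This means $r_0(\Sigma)/N^2\to\infty$ for $m=1$, and $r_0(\Sigma)/N\to\infty$ for $m=2$. For each fixed $m\geqslant3$ it means $k^*/N+N/R_{k^*}(\Sigma)\to0$, as for gaussian inputs. We have not optimized the dependence on the confidence level $\delta$, and we do not know whether the factor $m$ in the upper bounds can be removed.

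\end{document}
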